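# Minimax and Instance-Optimal Regret for Rental Caches

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider online caching when a cache holding $C$ of $L$ files must be rented at price $P$ per slot. Prakash, Karamchandani and Moharir gave a policy whose regret has the optimal order in the horizon $T$ for adversarial and stochastic requests. We give one policy that is also optimal in the other parameters. Its adversarial regret is $O(\min\{(1-P)T,\sqrt{C(1-P)T}\})$, and we prove a matching lower bound for all $C$, $P$, $T$ and $L\ge 2C$. On every popularity distribution, its stochastic regret is within a factor arbitrarily close to one of a lower bound for all policies, up to an additive $O(1+P(1-P)/\delta)$. Here $\delta$ is the distance between the rent and the best hit probability. We show that a term of order $P(1-P)/\delta$ is unavoidable, and that the earlier policy loses a factor of order $C$ with every learning rate.**

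## I. Introduction

Edge platforms let a content provider lease storage near its users for short periods. The provider must then learn which files are popular, and also whether the resulting hits pay for the lease.

Prakash, Karamchandani and Moharir [1] formulated this problem and proposed Rent then Follow the Perturbed Leader (R-FTPL). With the best tuning, their adversarial regret bound is $O(\sqrt{CT}(\log L)^{1/4})$, against a lower bound $\Omega(\sqrt T)$. For stochastic requests, let $M$ be the total popularity of the top $C$ files and let $\delta=|M-P|$. If $M>P$, their bound is the regret of FTPL with a free cache plus $O(1/\delta)$. If $M<P$, it is $O(\binom LC/\delta^2)$.

These results settle the dependence on $T$. They leave open the dependence on the cache size, the library size, the rent and the popularities, which we determine here.

### A. Our Contributions

- We propose Validate then Rent (VTR). It selects files using most of the past requests and uses the remaining ones to test whether these files cover the rent. It needs neither the horizon nor the request model.
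- For $L\ge2C$, we show that the minimax adversarial regret is $\Theta(\min\{(1-P)T,\sqrt{C(1-P)T}\})$ with universal constants, and that VTR attains it.
- We bound the stochastic regret of VTR on every distribution and prove that both non-constant terms of the bound are necessary. When $M<P$, the bound $O(\binom LC/\delta^2)$ becomes $O(1+P(1-P)/\delta)$. In this regime R-FTPL can incur $\Omega(C/\delta)$.
- When $M>P$, we show that the regret of a free cache is the wrong benchmark. VTR can beat it by a factor of order $\sqrt C/\log C$, because it can decline to rent while it learns.

### B. Related Work

For a free cache, gradient methods have adversarial regret $O(\sqrt{CT})$ [2], [3], which is optimal for $L\ge 2C$ [4]. For a rental cache, exponential weights over all actions with small-loss tuning [5] give $O(\sqrt{(1-P)TD}+D)$, where $D=C\log(eL/C)$. Our rate has the factor $1-P$ without the logarithm.

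For a free cache and stochastic requests with popularity gap $\Delta$, Least Frequently Used (LFU) has regret at most $\min\{16/\Delta^2,4C(L-C)/\Delta\}$ [6], and FTPL has regret $O(\Delta^{-2}\log L)$ [7]. Renting without file selection is studied in [8]. The closest work is [1].

We use several earlier ideas. Our adversarial lower bound adapts the pairing argument of [2], [4] and the break-even instance of [1]. Randomizing a leader rule by discarding observations appears in [9], [10]. The optimality of selecting the empirical leaders (Lemma 4) is classical [11], [12], as is hold-out validation. Protecting a preferred rule against adversarial inputs is the theme of [13], [14]. Our protection uses potential differences, as in [15], and one learner per recommended action, as in [16].

## II. System Setup

The model is that of [1], with $1\le C<L$ and $0<P<1$. We write $q=1-P$ and $\sigma^2=Pq$. The letter $K$ denotes a universal positive constant that may change between occurrences.

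### A. Cache Configuration

Let $\mathcal S$ be the family of $C$-element subsets of $\{1,\dots,L\}$. In slot $t$, a policy chooses a set $S_t\in\mathcal S$ and a renting decision $\rho_t\in\{0,1\}$. The set is stored only if $\rho_t=1$. For $z\in\mathbb R^L$, let $z(S)=\sum_{i\in S}z_i$ and $\Phi(z)=\max_{S\in\mathcal S}z(S)$.

### B. File Requests and Caching Policy

The request $x_t$ is revealed after the decision, whether or not the cache is rented. The vector $X_t$ counts the requests for each file before slot $t$. Decisions may depend on past requests and on private randomness.

Adversarial requests form an arbitrary sequence fixed in advance. Stochastic requests are i.i.d. with an unknown distribution $\mu$. For the analysis we index files so that $\mu_1\ge\dots\ge\mu_L$, and set
$$M=\Phi(\mu),\qquad \delta=|M-P|,\qquad \Delta=\mu_C-\mu_{C+1}.$$
The gap $\delta$ is called $\Delta'$ in [1]. A *relabelling* of $\mu$ is a permutation of its entries.

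### C. Reward and Rent Cost

Let $g_t=\mathbf 1\{x_t\in S_t\}-P$. The net utility in slot $t$ is $\rho_tg_t$.

### D. Performance Metric

The adversarial and stochastic regrets of a policy $\pi$ are
$$\mathcal R_A^\pi(T)=\sup_{x_1,\dots,x_T}\Big\{\big(\Phi(X_{T+1})-PT\big)^+-\mathbb E\sum_{t\le T}\rho_tg_t\Big\},$$
$$\mathcal R_S^\pi(T,\mu)=T(M-P)^+-\mathbb E\sum_{t\le T}\rho_tg_t .$$

Let $\hat S_n$ be the LFU set after $n$ i.i.d. requests, that is, the $C$ most requested files with ties broken uniformly at random. Let $G_n=M-\mu(\hat S_n)$, and define
$$\Lambda_T(\mu)=\sum_{n=0}^{T-1}\mathbb E\min\{(M-P)^+,G_n\}.$$
This is the regret of LFU aided by an oracle that rents exactly when $\mu(\hat S_n)>P$. It is at most the regret of LFU with a free cache, and it vanishes if $M\le P$. Both $\Lambda_T$ and $\mathcal R_S^\pi$ are nondecreasing in $T$, so we allow $T=\infty$.

## III. Policies

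### A. Rent then FTPL (R-FTPL)

The policy of [1] draws independent standard Gaussians $\gamma_0$ and $\gamma=(\gamma_1,\dots,\gamma_L)$. Given deterministic learning rates $\eta_t\ge0$, it rents when
$$\Phi(X_t+\eta_t\gamma)+\eta_t\gamma_0>P(t-1),$$
and stores the maximizing set. The case $\eta_t=0$ is called R-LFU. Since the same requests select the set and evaluate it, the estimated hit rate is biased upwards.

### B. Validate then Rent (VTR)

Fix $\epsilon\in(0,1/4]$ and let $p=1-\epsilon$. Each request is independently added to a training count vector $Y$ with probability $p$, and to a validation count vector $V$ otherwise. The training counts determine $S_t$. The validation counts give a recommendation $a_t\in\{0,1\}$ on renting.

For each $a\in\{0,1\}$, a score $Z^a$ records what would have been gained by always overriding recommendation $a$. Overrides occur only when this score is large. Define
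$$t_0=\lfloor 1/q\rfloor,\qquad u_0=q,\qquad u_1=P,\qquad b_t=\sigma\sqrt t,$$
$$\psi_t(z)=\max_{0\le w\le1}\big\{wz-b_t(w/\epsilon+w^2/2)\big\}.$$
The derivative $\psi_t'(z)$ is $z/b_t-1/\epsilon$ clipped to $[0,1]$, so $w_t$ below is a probability.

**Algorithm 1** VTR

Set $Y=V=0$ and $Z^0=Z^1=0$. For $t=1,2,\dots$:

1. Let $S_t$ be the $C$ files with the largest counts in $Y$, breaking ties uniformly at random.
2. Set $a_t=\mathbf 1\{V(S_t)\ge P\|V\|_1\}$, and write $a=a_t$.
3. If $t\le t_0$, set $\rho_t=0$. Otherwise, let $w_t=\psi_t(Z^a+u_a)-\psi_t(Z^a+u_a-1)$. Set $\rho_t=1-a$ with probability $w_t$, and $\rho_t=a$ with the remaining probability.
4. Receive $x_t$. If $t>t_0$, add $(1-2a)g_t$ to $Z^a$.
5. Add $x_t$ to $Y$ with probability $p$, and to $V$ otherwise.

We write $Y_t,V_t$ for the counts before slot $t$, and $Z_t^a$ for the scores after slot $t$, with $Z_0^a=0$.

## IV. Main Results

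### A. Adversarial Requests

**Theorem 1.** *For every $T\ge1$, the following hold.*

*(a) If $L\ge2C$, every policy $\pi$ satisfies*
$$\mathcal R_A^\pi(T)\ge\tfrac18\min\big\{(1-P)T,\sqrt{C(1-P)T}\big\}.$$

*(b) For every $L>C$,*
$$\mathcal R_A^{\rm VTR}(T)\le\frac K\epsilon\min\big\{(1-P)T,\sqrt{C(1-P)T}\big\}.$$

With $\epsilon=1/4$, the two parts match up to a universal constant, including for short horizons and rents close to one. The condition $L\ge2C$ is the one used in [1]. We do not claim tightness without it.

### B. Stochastic Requests

For $0<\delta\le\sigma^2/4$, define the *mirror image* $\bar\mu$ by multiplying the first $C$ entries of $\mu$ by $(2P-M)/M$ and the others by $(1-2P+M)/(1-M)$. This reflects the mass of the first $C$ files across $P$.

**Theorem 2.** *For every $\mu$ and every $T\ge1$, the following hold.*

*(a) For every policy $\pi$, the average of $\mathcal R_S^\pi(T,\nu)$ over the relabellings $\nu$ of $\mu$ is at least $\Lambda_T(\mu)$.*

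*(b) Let $0<\delta\le\sigma^2/4$.*

*(i) If $\bar\mu_C\ge\bar\mu_{C+1}$, as is always the case when $M<P$, then every policy $\pi$ satisfies*
$$\max\{\mathcal R_S^\pi(T,\mu),\mathcal R_S^\pi(T,\bar\mu)\}\ge\tfrac1{64}\min\{\delta T,\sigma^2/\delta\}.$$

*(ii) If $\bar\mu_C<\bar\mu_{C+1}$ and $\Delta>0$, then $\Lambda_\infty(\mu)\ge\sigma^2/(256\delta)$.*

*(c) With the convention $1/0=\infty$,*
$$\mathcal R_S^{\rm VTR}(T,\mu)\le(1+7\epsilon)\Lambda_T(\mu)+\frac K{\epsilon^2}\Big(1+\min\Big\{\frac{P(1-P)}\delta,\sqrt{P(1-P)T}\Big\}\Big).$$

*(d) Let $\mu$ be uniform on $2C$ files, let $P=\frac12+\delta$ with $0<\delta\le\frac1{16}$, and let $T\ge C/\delta^2$. For all learning rates $\eta_t\ge0$,*
$$\mathcal R_S^{\text{R-FTPL}}(T,\mu)\ge C/(K\delta).$$

Parts (a) and (c) show that $\Lambda_T$ is the right leading term. The remainder depends on neither $C$ nor $L$, and ties between popularities are allowed.

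Part (b) shows that the remainder is also needed. Take $\epsilon=1/4$ and any $\mu$ with $\delta,\Delta>0$. Parts (a)–(c) give, for every policy $\pi$,
$$\mathcal R_S^{\rm VTR}(\infty,\mu)\le K\Big(1+\max_\nu\mathcal R_S^\pi(\infty,\nu)\Big),$$
where $\nu$ ranges over the relabellings of $\mu$ and, when defined, $\bar\mu$. This holds even if $\pi$ was designed for these distributions alone.

Part (d) shows that no sharper analysis or retuning of R-FTPL can give part (c).

The next theorem evaluates $\Lambda_\infty$ in terms of the two gaps. Let $h(u)=u\log(e/u)$ for $0<u\le1$, and $h(u)=1$ for $u>1$.

**Theorem 3.** *(a) If $M>P$ and $\Delta>0$, then*
$$\Lambda_\infty(\mu)\le\frac K\Delta\,h\Big(\frac\delta{C\Delta}\Big).$$

*(b) Let $L=2C$ and $0<\Delta\le\frac1{2C}$. Let $C$ files have popularity $\frac1{2C}+\frac\Delta2$ and the others $\frac1{2C}-\frac\Delta2$. For every number $\delta\ge\Delta$,*
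$$\sum_{n\ge0}\mathbb E\min\{\delta,G_n\}\ge\frac1{K\Delta}\,h\Big(\frac\delta{C\Delta}\Big).$$

In particular, VTR with $\epsilon=1/4$ has regret $O(1/\Delta+1/\delta)$, uniformly in $C$ and $L$.

## V. Examples

We illustrate the results analytically, with $\epsilon=1/4$.

*1) Renting is unprofitable:* On the instance of Theorem 2(d), R-FTPL and R-LFU incur regret $\Omega(C/\delta)$, while VTR incurs $O(1/\delta)$.

*2) Renting is profitable:* Take the distribution of Theorem 3(b), with $P=M-\sqrt C\Delta$. By Theorems 2(c) and 3(a), VTR has regret $O(\log(eC)/(\sqrt C\Delta))$ at every horizon. With a free cache, every policy has limiting regret $\Omega(1/\Delta)$ on some relabelling. This follows from Lemma 4 below and Theorem 3(b) with $\delta=C\Delta$. Hence any bound that contains the free-cache regret loses a factor of order $\sqrt C/\log(eC)$ here.

## VI. Proofs

### A. Proof of Theorem 1(a)

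**Lemma 1.** *Let $W$ be a sum of independent centred variables, each Gaussian or bounded by one in absolute value. Let $s^2=\mathbb EW^2$. Then $\mathbb EW^4\le3s^4+s^2$ and $\mathbb E|W|\ge\frac12\min\{s,s^2\}$.*

*Proof.* If the summands are $\xi_k$, then
$$\mathbb EW^4=3s^4+\sum_k\big(\mathbb E\xi_k^4-3(\mathbb E\xi_k^2)^2\big)\le3s^4+s^2.$$
Hölder's inequality gives $s^2\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$, so $\mathbb E|W|\ge s^2/\sqrt{3s^2+1}$. □

*Proof of Theorem 1(a).* Under i.i.d. requests, every policy has expected utility at most $T(M-P)^+$. Thus, for any distribution,
$$\mathcal R_A^\pi(T)\ge\mathbb E\big(\Phi(X_{T+1})-PT\big)^+-T(M-P)^+.\tag{1}$$

Suppose $C\ge2$, and let $\ell=\min\{q,1/3\}$. Give one file probability $1-2\ell$, and give $2(C-1)$ further files probability $\ell/(C-1)$ each. Then $M=1-\ell\ge P$. Pair the latter files, and let $W_j$ be the difference between the final counts in pair $j$. Its variance is $2\ell T/(C-1)$.

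Storing the first file and the more requested file of each pair gives $\mathbb E\Phi(X_{T+1})\ge MT+\frac12\sum_j\mathbb E|W_j|$. By (1) and Lemma 1, the regret is at least
$$\tfrac14\min\{2\ell T,\sqrt{2(C-1)\ell T}\}\ge\tfrac18\min\{qT,\sqrt{CqT}\},$$
where we used $\ell\ge q/3$ and $2(C-1)\ge C$.

Suppose $C=1$. If $P\ge1/2$, use two files with probabilities $P$ and $q$. The right side of (1) is at least $\frac12\mathbb E|X_{T+1,1}-PT|$, and Lemma 1 applies with $s^2=PqT\ge qT/2$. If $P<1/2$, use two equally likely files. The pairing argument then gives $\frac14\sqrt T$. □

### B. Proof of Theorem 1(b)

The first lemma concerns the choice of files, and the second concerns the overrides.

**Lemma 2.** *Fix a request sequence and let $m^*=T-\Phi(X_{T+1})$. Under VTR,*
$$\Phi(X_{T+1})-\sum_{t\le T}\mathbb P(x_t\in S_t)\le K\big(\sqrt{Cm^*/\epsilon}+C/\epsilon\big).$$

*Proof.* In slot $t$, write $i=x_t$. Let $m_t$ be the number of requests for $i$ in slots $1,\dots,t$, and let $s_t^2=p\epsilon m_t$. Let $\theta_t$ be the $C$-th largest entry of $Y_t$ among files other than $i$. Define
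$$\alpha_t=\mathbb P(Y_{t,i}\ge\theta_t),\qquad\beta_t=\mathbb P(Y_{t,i}\le\theta_t),\qquad d_t=\mathbb P(Y_{t,i}=\theta_t),$$
and let $N=\sum_{t\le T}d_t$. Note that $d_t=\alpha_t+\beta_t-1$ and $\mathbb P(x_t\in S_t)\ge\alpha_t-d_t$.

The value $\Phi(Y)$ increases, by one, exactly when the request goes to training and $Y_{t,i}\ge\theta_t$. By convexity of $\Phi$,
$$p\sum_t\alpha_t=\mathbb E\Phi(Y_{T+1})\ge p\,\Phi(X_{T+1}).$$
Hence the left side of the lemma is at most $N$, and
$$\sum_t\beta_t\le B:=m^*+N.\tag{2}$$

If such an increase raises the count of $i$ to $k$, then $k\le m_t$ and $i$ is one of the first $C$ files to reach count $k$. This happens at most $C$ times for each $k$. Therefore $p\sum_{t:m_t\le m}\alpha_t\le Cm$ for every $m>0$. Since $p^2\ge1/2$, setting $A=4C/\epsilon$ gives
$$\sum_{t:\,s_t^2<r}\alpha_t\le Ar/2\qquad(r>0).\tag{3}$$

We next bound $d_t$. The count $Y'=Y_{t+1,i}$ is a sum of $m_t$ independent Bernoulli$(p)$ variables $\xi_k$, which are jointly independent of $\theta_t$. For each $k$,
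$$\operatorname{Cov}(\xi_k,\mathbf 1\{Y'>\theta_t\})=p\epsilon\,\mathbb P(Y'-\xi_k=\theta_t)=p\epsilon\,d_t.$$
Summing over $k$ gives the Margulis–Russo identity
$$s_t^2d_t=\mathbb E[(Y'-\mathbb EY')\mathbf 1\{Y'>\theta_t\}]=-\mathbb E[(Y'-\mathbb EY')\mathbf 1\{Y'\le\theta_t\}].$$
The two events have probabilities at most $\alpha_t$ and $\beta_t$, respectively. If $s_t\ge1$, Lemma 1 gives $\|Y'-\mathbb EY'\|_4\le\sqrt2s_t$. By Hölder's inequality and $\max\{\alpha_t,\beta_t\}\ge1/2$,
$$d_t\le\frac{\sqrt2}{s_t}\min\{\alpha_t,\beta_t\}^{3/4}\le\frac2{s_t}\min\big\{\alpha_t^{3/4}\beta_t^{1/4},\alpha_t^{1/4}\beta_t^{3/4}\big\}.\tag{4}$$

Slots with $s_t^2<1$ contribute at most $A/2$ to $N$, by (3) and $d_t\le\alpha_t$. For $j\ge0$, by (2)–(4) and Hölder's inequality, slots with $2^j\le s_t^2<2^{j+1}$ contribute at most
$$2\sqrt{AB}\,\min\big\{(2^jA/B)^{1/4},(2^jA/B)^{-1/4}\big\}.$$
The minima sum to at most $2/(1-2^{-1/4})<13$. Thus $N\le A/2+26\sqrt{A(m^*+N)}$, which implies $N\le K(\sqrt{Am^*}+A)$. □

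Let $O^a=\sum_{t_0<t\le T}w_t(Z_t^a-Z_{t-1}^a)$. The coins in step 3 of the algorithm affect only the variables $\rho_t$. Averaging over them gives
$$\mathbb E\sum_{t\le T}\rho_tg_t=\mathbb E\Big[\sum_{t_0<t\le T}a_tg_t+O^0+O^1\Big].\tag{5}$$

**Lemma 3.** *On every sample path and for each $a\in\{0,1\}$,*
$$O^a\ge\Big(Z_T^a-\big(\tfrac1\epsilon+\tfrac12\big)b_T\Big)^+-\min\Big\{b_T,\ \epsilon\big(1+\max_{0\le t\le T}Z_t^a\big)\Big\}.$$

*Proof.* We omit the superscript $a$. Suppose $t>t_0$ and $a_t=a$. Then $Z_t$ is one of the two points $Z_{t-1}+u_a-1$ and $Z_{t-1}+u_a$. The chord of $\psi_t$ between these points has slope $w_t$.

Since $\psi_t'$ is $1/b_t$-Lipschitz, the chord exceeds $\psi_t$ at $Z_{t-1}$ by at most $u_a(1-u_a)/(2b_t)=\sigma/(2\sqrt t)$. The excess is zero if $Z_{t-1}+1\le b_t/\epsilon$, because $\psi_t$ vanishes up to $b_t/\epsilon$. Hence
$$w_t(Z_t-Z_{t-1})\ge\psi_t(Z_t)-\psi_t(Z_{t-1})-\frac\sigma{2\sqrt t}\mathbf 1\{b_t<\epsilon(1+Z_{t-1})\}.$$
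This also holds when $a_t\ne a$, since then $Z_t=Z_{t-1}$.

We sum over $t_0<t\le T$. As $\psi_t(0)=0$ and $\psi_t$ is nonincreasing in $t$, the potential differences sum to at least $\psi_T(Z_T)$. Taking $w=0$ and $w=1$ in the definition of $\psi_T$ gives the first term of the lemma.

If $\tau\le T$ is the last slot in which the indicator equals one, the error terms sum to at most $\sigma\sqrt\tau=b_\tau$. Finally, $b_\tau\le b_T$ and $b_\tau<\epsilon(1+Z_{\tau-1})$. If there is no such slot, the error is zero. □

*Proof of Theorem 1(b).* Fix a request sequence. The best static utility is $(qT-m^*)^+$. If $T\le t_0$, the regret is at most $qT\le1$ and the claim follows. Assume $T>t_0$, so that $qT>1$.

We have $\sum_{t_0<t\le T}a_tg_t=-Z_T^1$ and $\sum_{t_0<t\le T}g_t=Z_T^0-Z_T^1$. By Lemma 3, the bracket in (5) is at least
$$(Z_T^0)^++(-Z_T^1)^+-(2/\epsilon+3)b_T\ge\Big(\sum_{t_0<t\le T}g_t\Big)^+-3b_T/\epsilon.$$
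Also $\sum_{t\le t_0}g_t\le qt_0\le1$. Let $F$ be the right side of Lemma 2. By Jensen's inequality, the expected utility is at least $(qT-m^*-F-1)^+-3b_T/\epsilon$.

If $m^*\ge qT$, the regret is at most $3b_T/\epsilon$. Otherwise it is at most
$$\min\big\{qT,\ 1+K(\sqrt{CqT/\epsilon}+C/\epsilon)\big\}+3b_T/\epsilon.$$
Use the first entry of the minimum when $qT\le C$, and the second when $qT>C$. Since $b_T\le\sqrt{qT}\le\min\{qT,\sqrt{CqT}\}$, the claim follows. □

### C. Proof of Theorem 2(a) and 2(b)

**Lemma 4.** *Let $\nu$ be a uniformly random relabelling of $\mu$. Let $S\in\mathcal S$ be chosen by any randomized rule from $n$ i.i.d. requests with law $\nu$. For every nondecreasing $f$,*
$$\mathbb Ef(M-\nu(S))\ge\mathbb Ef(G_n).$$

*Proof.* Condition on the requests, with counts $n_1,\dots,n_L$. The posterior weight of $\nu$ is proportional to $\omega(\nu)=\prod_k\nu_k^{n_k}$. Suppose $j\in S$, $i\notin S$ and $n_i\ge n_j$. Let $S'$ be $S$ with $j$ replaced by $i$.

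Pair each $\nu$ having $\nu_i>\nu_j$ with the relabelling $\nu'$ that exchanges these two entries. Then $\omega(\nu)\ge\omega(\nu')$. Up to normalization, this pair contributes
$$(\omega(\nu)-\omega(\nu'))\big[f(M-\nu(S))-f(M-\nu(S'))\big]\ge0$$
to the posterior loss of $S$ minus that of $S'$. Relabellings with $\nu_i=\nu_j$ contribute zero.

Such exchanges turn any set into any given LFU set. Hence every LFU set minimizes the posterior loss. By symmetry, the expected loss of LFU is $\mathbb Ef(G_n)$. □

*Proof of Theorem 2(a).* In slot $t$, the conditional regret is $(M-P)^+$ if $\rho_t=0$, and at least $M-\nu(S_t)$ if $\rho_t=1$. Apply Lemma 4 with $n=t-1$ and $f(y)=\min\{(M-P)^+,y\}$, and sum over $t$. □

*Proof of Theorem 2(b).* (i) The best hit probabilities under $\mu$ and $\bar\mu$ are $P+\delta$ and $P-\delta$, in some order. Not renting costs $\delta$ under the former, and renting costs at least $\delta$ under the latter. The relative entropy per request is that of two Bernoulli laws:
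$$\mathrm{kl}(P+\delta,P-\delta)\le\frac{4\delta^2}{(P-\delta)(q+\delta)}\le\frac{8\delta^2}{\sigma^2}.$$
For $t-1\le\sigma^2/(16\delta^2)$, Pinsker's inequality bounds the total variation distance between the two histories by $1/2$. In each such slot the two regrets sum to at least $\delta/2$. There are at least $\min\{T,\sigma^2/(16\delta^2)\}$ such slots.

(ii) Here $M=P+\delta$, and $\bar\mu_C<\bar\mu_{C+1}$ gives
$$\frac{\mu_{C+1}}{\mu_C}>\frac{(P-\delta)(q-\delta)}{(P+\delta)(q+\delta)}\ge1-\frac{2\delta}{\sigma^2}\ge\frac12.$$
Thus $\Delta\le2\delta\mu_C/\sigma^2$. Moreover, $\mu_C\le M\le2P$ and $\mu_C\le2\mu_{C+1}\le2q$. Hence $\mu_C\le4\sigma^2$ and $\Delta\le8\delta$.

Exchanging entries $C$ and $C+1$ of $\mu$ changes its unique optimal set. The relative entropy between the two distributions is $\Delta\log(\mu_C/\mu_{C+1})\le2\Delta^2/\mu_C$. For $n\le\mu_C/(4\Delta^2)$, the laws of $n$ requests are therefore within total variation distance $1/2$.

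LFU finds the optimal set with the same probability under both distributions, so this probability is at most $3/4$. When it fails, $\min\{\delta,G_n\}\ge\Delta/8$. Consequently,
$$\Lambda_\infty(\mu)\ge\frac{\mu_C}{4\Delta^2}\cdot\frac\Delta{32}\ge\frac{\sigma^2}{256\delta}.\qquad\square$$

### D. Proof of Theorem 2(c)

Let $v_t=\mu(S_t)-P$, the mean of $g_t$ given everything before $x_t$ arrives. The regret of following the recommendation is
$$r_t=(M-P)^+-a_tv_t\ge0.$$
Define
$$\Gamma=\mathbb E\sum_{t_0<t\le T}r_t,\qquad\bar\delta=\max\{\delta,\sigma/\sqrt T\},\qquad H=1+\sigma^2/\bar\delta.$$
Thus $H$ is the expression multiplying $K/\epsilon^2$ in the theorem.

**Lemma 5.** $\Gamma\le\Lambda_T(\mu)/p^2+KH/\epsilon^2$.

*Proof.* Write $r_t=o_t+e_t$, where
$$o_t=(M-P)^+-v_t^+=\min\{(M-P)^+,M-\mu(S_t)\},\qquad e_t=v_t^+-a_tv_t.$$
The term $e_t$ equals $|v_t|$ if the recommendation disagrees with the sign of $v_t$, and is zero otherwise.

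Given $\|Y_t\|_1=n$, the set $S_t$ has the law of $\hat S_n$. The expected number of slots with $\|Y_t\|_1=n$ is at most $1/p$, and only $n<T$ occurs. Hence $\mathbb E\sum_{t\le T}o_t\le\Lambda_T/p$.

Consider first the slots with $|v_t|<\epsilon\bar\delta$. If $\bar\delta>\delta$, their terms $e_t$ sum to at most $T\bar\delta=\sigma^2/\bar\delta$. If $\bar\delta=\delta$, such a slot requires $M>P$ and has $o_t\ge p\delta$, so $e_t\le\epsilon o_t/p$. These terms and all the $o_t$ together contribute at most $\Lambda_T/p^2+H$.

In the remaining slots, $\epsilon\bar\delta\le|v_t|\le\max\{P,\delta\}$. Thus $y\le|v_t|<2y$ for some $y$ in
$$\mathcal D=\{2^j\epsilon\bar\delta:j=0,1,\dots\}\cap(0,\max\{P,\delta\}].$$
Condition on the assignment of slots to training and validation, and on $S_t$. Then $V_t(S_t)$ is binomial with $n_t=\|V_t\|_1$ trials and success probability $P+v_t$. Each trial has variance at most $\sigma^2+|v_t|$. By Bernstein's inequality [17], the recommendation is wrong with probability at most $e^{-n_t\kappa(|v_t|)}$, where
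$$\kappa(y)=\frac{y^2}{3(\sigma^2+y)}.$$

The function $\kappa$ is increasing and at most $1/3$ on $(0,1]$. Since $n_t$ is binomial with parameters $t-1$ and $\epsilon$, we have $\mathbb Ee^{-n_t\kappa(y)}\le(1-\epsilon\kappa(y)/2)^{t-1}$. The remaining slots therefore contribute at most
$$\sum_{y\in\mathcal D}2y\sum_{t>t_0}\Big(1-\frac{\epsilon\kappa(y)}2\Big)^{t-1}\le\frac{12}\epsilon\sum_{y\in\mathcal D}\Big(1+\frac{\sigma^2}y\Big)e^{-\epsilon\kappa(y)t_0/2}.$$
The terms with $y\le\sigma^2$ sum to at most $48\sigma^2/(\epsilon^2\bar\delta)$. Each term with $y>\sigma^2$ is at most $(24/\epsilon)e^{-\epsilon yt_0/12}$. We bound these in two cases.

- If $P\le1/2$, then $y>P/2$ and $y\ge\epsilon\delta$, so $y\ge\epsilon\max\{P,\delta\}$. There are at most $1+\log_2(1/\epsilon)$ such terms.
- If $P>1/2$, then $t_0\ge1/(2q)\ge1/(4\sigma^2)$. Using $e^{-x}\le1/x$, each term is at most $K\sigma^2/(\epsilon^2y)$, and these bounds form a geometric series.

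In both cases the sum is at most $K/\epsilon^2$. □

The next lemma shows that the scores can be large only if the recommendations themselves incur large regret.

**Lemma 6.** *If $\delta>0$, then*
$$\mathbb E\Big[\max_{0\le t\le T}Z_t^0+\max_{0\le t\le T}Z_t^1\Big]\le2\Gamma+2(1+\sigma^2/\delta).$$

*Proof.* Let $\lambda=\delta/(\sigma^2+\delta)$. Then $\lambda(\sigma^2+y)\le\max\{\delta,y\}$ for all $y\ge0$. Checking both values of $g_t$ shows that $g_t^2=\sigma^2+(1-2P)g_t$.

Let $\mathbb E_t$ denote expectation given everything before $x_t$ arrives. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_te^{\lambda(1-2a_t)g_t}\le e^{\lambda c_t},\qquad c_t=(1-2a_t)v_t+\max\{\delta,|v_t|\}.$$
We claim that $c_t\le2r_t$.

- Suppose $v_t\le-\delta$. Then $c_t=0$ if $a_t=0$, and $c_t=2|v_t|\le2r_t$ if $a_t=1$.
- Suppose $v_t>-\delta$, which forces $M>P$ and $|v_t|\le\delta$. Then $c_t=\delta+v_t\le2r_t$ if $a_t=0$, and $c_t=\delta-v_t=r_t$ if $a_t=1$.

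Let $Q_t^a=Z_t^a-2\sum_{t_0<s\le t}r_s\mathbf 1\{a_s=a\}$. By the claim, $e^{\lambda Q_t^a}$ is a nonnegative supermartingale starting at one. Ville's maximal inequality gives $\mathbb P(\max_tQ_t^a\ge y)\le e^{-\lambda y}$, so $\mathbb E\max_tQ_t^a\le1/\lambda$. Use $r_s\ge0$ and sum over $a$. □

*Proof of Theorem 2(c).* The first $t_0$ slots cost at most $qt_0\le1$. By (5), the regret is at most $1+\Gamma-\mathbb E[O^0+O^1]$.

If $\bar\delta>\delta$, Lemma 3 gives $-O^0-O^1\le2b_T\le2H$. If $\bar\delta=\delta$, Lemmas 3 and 6 give $-\mathbb E[O^0+O^1]\le\epsilon(2+2\Gamma+2H)$. In both cases the regret is at most $(1+2\epsilon)\Gamma+3H$. Lemma 5 completes the proof, since $(1+2\epsilon)/(1-\epsilon)^2\le1+7\epsilon$ for $\epsilon\le1/4$. □

### E. Proof of Theorem 2(d)

Consider slot $t=n+1$ with $C\le n\le C/(64\delta^2)$. Pair the $2C$ files. Let $W_j$ be the difference between the perturbed counts in pair $j$, and let $D=\sum_j|W_j|$. Choosing the larger entry of each pair gives
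$$\Phi(X_t+\eta_t\gamma)+\eta_t\gamma_0\ge\frac{n+D}2+\eta_t\Big(\gamma_0+\frac12\sum_{i\le2C}\gamma_i\Big).$$
The last term is symmetric and independent of $D$, because the sum and the difference of two independent standard Gaussians are independent. Thus $\mathbb P(\rho_t=1)\ge\frac12\mathbb P(D>2\delta n)$.

Each $W_j$ has variance $s^2=n/C+2\eta_t^2\ge1$. Lemma 1 gives $\mathbb ED\ge Cs/2$, and Cauchy–Schwarz gives $\mathbb ED^2\le C^2s^2$. By the Paley–Zygmund inequality, with probability at least $1/16$,
$$D>Cs/4\ge\sqrt{Cn}/4\ge2\delta n.$$
Each such slot therefore has regret at least $\delta/32$, and there are at least $3C/(256\delta^2)$ of them. □

### F. Proof of Theorem 3

Let $n_0=1/(C\Delta^2)$. Since $C\Delta\le1$, we have $n_0\ge1$.

**Lemma 7.** *If $\Delta>0$ and $n\ge1$, then $\mathbb EG_n\le4\sqrt{C/n}\,e^{-n/(192n_0)}$.*

*Proof.* Let $\theta=(\mu_C+\mu_{C+1})/2$, $D_i=|\mu_i-\theta|$ and $W_i=X_{n+1,i}-n\mu_i$. Let $I$ be the symmetric difference of $\hat S_n$ and $\{1,\dots,C\}$. Then $|I|\le2C$ and $G_n=\sum_{i\in I}D_i$. The definition of LFU gives $nG_n\le\sum_{i\in I}|W_i|$. Hence
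$$nG_n\le2\sum_{i\in I}(|W_i|-nD_i/2)\le2\sqrt{2C}\Big(\sum_{i=1}^L\big((|W_i|-nD_i/2)^+\big)^2\Big)^{1/2}.\tag{6}$$

For $0<\lambda\le1$, we have $\mathbb Ee^{\pm\lambda W_i}\le e^{\lambda^2n\mu_i}$, and so $\mathbb E[\cosh(\lambda W_i)-1]\le\lambda^2n\mu_ie^{\lambda^2n\mu_i}$. For $y\ge z\ge0$, the identity $\cosh y-1=e^y(1-e^{-y})^2/2$ gives
$$\cosh y-1\ge e^z(\cosh(y-z)-1)\ge e^z(y-z)^2/2.$$
Together these imply
$$\mathbb E\big((|W_i|-nD_i/2)^+\big)^2\le2n\mu_i\exp\big(\lambda n(\lambda\mu_i-D_i/2)\big).$$

Take $\lambda=C\Delta/12$. Since $\mu_i\le1/C+D_i$ and $D_i\ge\Delta/2$, we have $\lambda\mu_i\le D_i/4$. The exponent is then at most $-n/(96n_0)$. Sum over $i$ and apply Jensen's inequality to (6). □

*Proof of Theorem 3(a).* Lemma 7 gives $\sum_{n\ge0}\mathbb EG_n\le1+K\sqrt{Cn_0}\le K/\Delta$. This settles the case $u:=\delta/(C\Delta)>1$.

For $u\le1$, let $n_1=192n_0\log(e/u)$. The terms of $\Lambda_\infty$ with $n\le n_1$ are at most $\delta$ each. The later terms are at most $4C\Delta e^{-n/(192n_0)}$, and these sum to at most $K\delta n_0$. The claim follows from $\delta n_0=u/\Delta$. □

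*Proof of Theorem 3(b).* By monotonicity we may assume $u=\delta/(C\Delta)\le1$. Pair each popular file with an unpopular one, and independently exchange the popularities within each pair with probability $1/2$. This does not change the law of $G_n$.

Guess the popular file in each pair as follows. If exactly one member lies in $\hat S_n$, guess that member, and otherwise guess the one with the smaller index. Let $J$ be the number of wrong guesses. There are as many pairs with both members in $\hat S_n$ as pairs with neither. Hence at least $J/2$ popular files are missing from $\hat S_n$, and $G_n\ge\Delta J/2$.

Let $W_j$ be the count difference in pair $j$. Given the requests and the tie-breaking, the exchanges are independent. Since $(1+C\Delta)/(1-C\Delta)\le e^{3C\Delta}$, guess $j$ is wrong with conditional probability at least $\frac12e^{-3C\Delta|W_j|}$.

Let $k=1+\frac1{12}\log(1/u)$ and $n\le kn_0$. Then
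$$C\Delta\,\mathbb E|W_j|\le C\Delta\big(n\Delta+\sqrt{n/C}\big)\le2k.$$
By Markov's inequality, the average of $C\Delta|W_j|$ over $j$ is at most $4k$ with probability at least $1/2$. On this event, Jensen's inequality shows that the conditional mean $m$ of $J$ satisfies
$$m\ge\tfrac12Ce^{-12k}=c\,\delta/\Delta\ge c,\qquad c=e^{-12}/2.$$
The conditional second moment of $J$ is at most $m+m^2$. By the Paley–Zygmund inequality, $J\ge m/2$ with conditional probability at least $c/8$, and in that case $G_n\ge c\delta/4$.

Thus $\mathbb E\min\{\delta,G_n\}\ge\delta/K$ for all $n\le kn_0$. Summing over $n$ and using $k\ge\frac1{12}\log(e/u)$ proves the claim. □

## References

[1] R. S. Prakash, N. Karamchandani, and S. Moharir, "Regret-optimal policies for rental caches."

[2] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," *IEEE INFOCOM*, 2019.

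[3] T. Si Salem, G. Neglia, and S. Ioannidis, "No-regret caching via online mirror descent," arXiv:2101.12588.

[4] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits on the regret of online network-caching," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, no. 2, 2020.

[5] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, and J.-F. Chamberland, "Learning to cache and caching to learn: Regret analysis of caching algorithms," *IEEE/ACM Trans. Netw.*, vol. 30, no. 1, 2022.

[7] F. Z. Faizal, P. Singh, N. Karamchandani, and S. Moharir, "Regret-optimal online caching for adversarial and stochastic arrivals," arXiv:2211.16051.

[8] R. S. Prakash, N. Karamchandani, and S. Moharir, "On the regret of online edge service hosting," *Performance Evaluation*, vol. 162, 2023.

[9] T. van Erven, W. Kotłowski, and M. K. Warmuth, "Follow the leader with dropout perturbations," *COLT*, 2014.

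[10] Z. Li and A. Tewari, "Sampled fictitious play is Hannan consistent," *Games and Economic Behavior*, vol. 109, 2018.

[11] R. R. Bahadur and L. A. Goodman, "Impartial decision rules and sufficient statistics," *Ann. Math. Statist.*, vol. 23, 1952.

[12] M. L. Eaton, "Some optimum properties of ranking procedures," *Ann. Math. Statist.*, vol. 38, 1967.

[13] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen, "Follow the leader if you can, hedge if you must," *JMLR*, vol. 15, 2014.

[14] A. Sani, G. Neu, and A. Lazaric, "Exploiting easy data in online optimization," *NIPS*, 2014.

[15] T. M. Cover, "Behavior of sequential predictors of binary sequences," *Fourth Prague Conference on Information Theory*, 1965.

[16] A. Blum and Y. Mansour, "From external to internal regret," *JMLR*, vol. 8, 2007.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
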